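\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\ID}{\mathit{ID}}
\newcommand{\pw}{\mathit{pw}}
\newcommand{\dir}{\times_{\mathtt{DIR}}}
\newcommand{\lex}{\times_{\mathtt{LEX}}}
\newcommand{\two}{[{\leq}2]}
\newcommand{\down}{{\downarrow}}
\newcommand{\Cube}{\mathrm{Cube}}
\newcommand{\One}{\mathrm{One}}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\cont}{\texttt{CONT}}
\newcommand{\inter}{\texttt{INTER}}
\renewcommand{\phi}{\varphi}

\title{Deciding Interchangeability of Order-Incomplete Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
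A partially ordered relation stands for a set of lists, its possible worlds. Yet two relations with the same possible worlds can give different answers to a query. We ask when two relations are \emph{interchangeable}, i.e., give the same possible answers to every query of the positive relational algebra with lexicographic and componentwise direct products. We characterize this by the existence of certain monotone maps between order ideals, and obtain a complete test query whose size is linear in the number of tuples. We show that deciding interchangeability is NEXPTIME-complete, even when all tuples are equal. The problem is in NP when antichains of equal tuples have bounded size, and in PTIME when they have size at most two.
\end{abstract}

\section{Introduction}

When logs or rankings from several sources are merged, the order of the resulting tuples is only partly known. A system that stores such data has a choice of representations. It may want to drop an order constraint that looks redundant, or to reuse a stored result in place of a new one. This is safe provided that no later query can notice the change.

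Amarilli, Ba, Deutch, and Senellart~\cite{abds} model such data by \emph{po-relations}, which are bags of tuples with a partial order. The \emph{possible worlds} of a po-relation are the lists of tuples given by its linear extensions. They define a positive relational algebra, PosRA, on po-relations, and study whether a given list is a possible or a certain answer to a query.

Their model suggests two notions of sameness: being isomorphic, and having the same possible worlds. Neither describes what queries can observe. The two product operators of PosRA reveal more than the possible worlds of their arguments, but some non-isomorphic po-relations cannot be separated by any query. We therefore ask: \emph{when do two po-relations give the same possible answers to all queries, and how hard is this to decide?} We call such po-relations \emph{interchangeable}. To our knowledge the question has not been studied for this algebra. Our results are the following.

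\paragraph{Characterization (Sections~\ref{sec:def} and~\ref{sec:char}).}
We introduce \emph{foldings}, which are monotone maps on order ideals that preserve the bag of tuples and respect the removal of maximal elements. Two po-relations are interchangeable iff each folds into the other. For po-relations with $n$ tuples, a single query of size $O(n)$, depending only on~$n$, makes every distinction that any query can make.

\paragraph{Complexity in the general case (Section~\ref{sec:general}).}
Interchangeability is NEXPTIME-complete, although both inputs are given explicitly. By contrast, comparing their possible worlds is in~$\Pi_2^p$~\cite{fkl}. Hardness holds for orders of height two. It also holds when all tuples are equal, that is, for unlabeled posets, which have only one possible world. We further construct pairs of size polynomial in~$n$ that can be separated, but only by queries that would return at least $2^n$ tuples without their selections.

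\paragraph{Tractable cases (Section~\ref{sec:tractable}).}
If every antichain of equal tuples has size at most a constant~$k$, the problem is in NP. It is in PTIME for $k\leq 2$, and NP-complete for large enough~$k$.

\paragraph{Other languages (Section~\ref{sec:ext}).}
The accumulation, group-by, and duplicate elimination operators of~\cite{abds} separate no further pairs. Removing the lexicographic product gives a coarser equivalence, which we also characterize and show to be NEXPTIME-complete.

\medskip
Section~\ref{sec:model} recalls the model. Earlier work, in particular from concurrency theory, is discussed in Section~\ref{sec:related}.

\section{Data Model and Query Language}\label{sec:model}

We follow~\cite{abds}. A \emph{po-relation} $\Gamma=(\ID,T,<)$ has a finite set $\ID$ of identifiers, a strict partial order $<$ on them, and a map $T$ giving each identifier a \emph{value}, which is a tuple of a fixed arity. We write $|\Gamma|=|\ID|$. The \emph{bag} of $X\subseteq\ID$ is the multiset of its values. Each linear extension $x_1,\dots,x_n$ yields the \emph{possible world} $(T(x_1),\dots,T(x_n))$, and $\pw(\Gamma)$ is the set of these lists.

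For $X\subseteq\ID$, put
\[
X^-=\{y\mid y<x\text{ for some }x\in X\},\qquad \down X=X\cup X^-.
\]
The set $X$ is an \emph{ideal} if $X^-\subseteq X$. Both $X^-$ and $\down X$ are always ideals. For an ideal $I$, the set $I^-$ is $I$ without its maximal elements. We use two standard facts: the ideals are exactly the prefixes of linear extensions, and every linear extension of an induced subposet is the restriction of a linear extension of the whole poset.

A \emph{PosRA query} is built from relation names, singleton constants, and the constant chains $[{\leq}n]$ with values $1<\dots<n$, using the following operators.
\begin{description}
\item[selection] keeps the identifiers whose value satisfies a Boolean combination of equalities between attributes and constants, with the induced order.
\item[projection] projects each value onto given attributes, keeping the identifiers and the order.
\item[union] is the disjoint union, with no comparabilities between the two sides.
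\item[direct product] $\dir$ has pairs as identifiers, with concatenated values, and $(x,p)\leq(y,q)$ iff $x\leq y$ and $p\leq q$.\footnote{The definition in the text of~\cite{abds} is written with strict inequalities in both components. Its examples, figures, and hardness proof use the usual componentwise order, which is the one we use throughout.}
\item[lexicographic product] $\lex$ has the same identifiers and values, and $(x,p)<(y,q)$ iff $x<y$, or $x=y$ and $p<q$.
\end{description}
We distinguish a relation name $R$, which may occur several times in a query. We write $Q(\Gamma,D)$ for the result of $Q$ when $R$ is interpreted by $\Gamma$ and the other names by a database $D$ of po-relations. We omit $D$ if there are no other names.

\section{Interchangeability}\label{sec:def}

\begin{definition}
Let $\Gamma$ and $\Gamma'$ have the same arity. We say that $\Gamma$ is \emph{contextually contained} in $\Gamma'$, written $\Gamma\sqsubseteq\Gamma'$, if
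\[
\pw(Q(\Gamma,D))\subseteq\pw(Q(\Gamma',D))
\]
for every PosRA query $Q$ and database $D$. They are \emph{interchangeable} if $\Gamma\sqsubseteq\Gamma'$ and $\Gamma'\sqsubseteq\Gamma$. The corresponding decision problems, with input $(\Gamma,\Gamma')$, are \cont{} and \inter.
\end{definition}

The next two examples place interchangeability strictly between equality of possible worlds and isomorphism. Both pairs are familiar from the study of partially ordered multisets~\cite{pratt,gischer}.

\begin{example}\label{ex:two}
Take two copies of the same unary tuple, either ordered or unordered. Both po-relations have the same single possible world. Now project $R\lex\two$ onto its second attribute. The ordered input gives the certain answer $(1,2,1,2)$, whereas the unordered input also allows $(1,1,2,2)$.
\end{example}

\begin{example}\label{ex:N}
Let $\Gamma$ be the union of two logs $x_1<y_1$ and $x_2<y_2$, where each $x_i$ has value ``request'' and each $y_i$ has value ``reply''. Obtain $\Gamma'$ by adding $x_1<y_2$. These po-relations are not isomorphic, but we will see that they are interchangeable.
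\end{example}

\paragraph{Technical difficulties.}
The definition ranges over infinitely many queries and databases, so even decidability needs an argument. A product creates many copies of its input. A possible world of the product can traverse these copies in different orders, subject to constraints between them. To reproduce it from another input, we must match all these traversals consistently.

\section{Characterizing Interchangeability}\label{sec:char}

We express this consistency by a map on ideals.

\begin{definition}\label{def:folding}
Let $\Gamma=(\ID,T,<)$ and $\Gamma'=(\ID',T',<')$. A map $\phi$ from the ideals of $\Gamma$ to the subsets of $\ID'$ is \emph{conservative} if $\phi(\ID)=\ID'$, each $\phi(I)$ has the same bag as $I$, and $I\subseteq J$ implies $\phi(I)\subseteq\phi(J)$. It is \emph{sound at} an ideal $I$ if
\[
\phi(I)^-\subseteq\phi(I^-),
\]
where the left side is computed in $\Gamma'$. A \emph{folding} from $\Gamma$ to $\Gamma'$ is a conservative map that is sound at every ideal.
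\end{definition}

Soundness at $I$ implies that $\phi(I)$ is an ideal. If $\Gamma'$ is obtained from $\Gamma$ by adding comparabilities, then the identity is a folding from $\Gamma'$ to $\Gamma$.

In Example~\ref{ex:N} there is also a folding from $\Gamma$ to $\Gamma'$. Describe an ideal by the lengths $(i,j)$ of its parts in the two logs, and send it to $(\max(i,j),\min(i,j))$. The operation $I\mapsto I^-$ decreases each nonzero coordinate by one, both in $\Gamma$ and on the ideals of $\Gamma'$ with $i\geq j$, so it commutes with this map.

Let $\Cube_m$ be the direct product of $m$ copies of $\two$.

\begin{theorem}\label{thm:char}
For po-relations $\Gamma,\Gamma'$ of the same arity, with $n=|\Gamma|$, the following are equivalent:
\begin{enumerate}
\item[(i)] $\Gamma\sqsubseteq\Gamma'$;
\item[(ii)] $\pw(Q_n(\Gamma))\subseteq\pw(Q_n(\Gamma'))$, where $Q_n=(R\lex\two)\dir\Cube_{2n}$;
\item[(iii)] there is a folding from $\Gamma$ to $\Gamma'$.
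\end{enumerate}
\end{theorem}

Clearly (i) implies (ii). We prove the two remaining implications in turn.

\subsection{From Foldings to Queries}

A \emph{context} $C$ is obtained from a single occurrence of $R$ by repeatedly applying a selection, a projection, or a union or product (on either side) with a fixed po-relation. We write $C[\Gamma]$ for its result on $\Gamma$. Its \emph{number of copies} is the product of the sizes of the fixed po-relations used in products. The following lemma is more precise than we need here; we use its full strength in Section~\ref{sec:size}.

\begin{lemma}\label{lem:transfer}
Let $C$ be a context with $k$ copies and let $L\in\pw(C[\Gamma])$. There are $k$ chains, under inclusion, of ideals of $\Gamma$ with the following property. If a conservative map $\phi$ from $\Gamma$ to $\Gamma'$ is sound at all ideals in these chains, then $L\in\pw(C[\Gamma'])$. If $C$ does not use $\lex$, it suffices that $\phi$ be conservative and send these ideals to ideals.
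\end{lemma}

\begin{proof}
Let $C^\circ[\Gamma]$ be the poset obtained by skipping the selections and projections of $C$. We first describe it. Its ground set is $U\sqcup(\ID\times E)$, where $U$ and $E$ depend only on $C$, and $|E|=k$. Moreover:
\begin{itemize}
\item For $d,e\in E$, the comparison $(x,d)<(y,e)$ is given by one of the four conditions
\[
\text{false},\qquad x<y,\qquad x\leq y,\qquad\text{true}.
\]
The choice depends only on $C,d,e$, and it is $x<y$ when $d=e$.
\item Comparisons involving an element of $U$ depend neither on $\Gamma$ nor on the $\ID$-component of the other element.
\end{itemize}
This follows by induction on $C$. A union only enlarges $U$. In a product with a fixed po-relation $\Delta$, consider old elements $u,v$, paired with elements $p,q$ of $\Delta$. The first pair is below the second under the following condition:
\[
\begin{array}{lccc}
\toprule
 & p=q & p<q & \text{otherwise}\\
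\midrule
\text{direct product} & u<v & u\leq v & \text{false}\\
\text{lexicographic, $\Delta$ on the right} & u<v & u\leq v & u<v\\
\text{lexicographic, $\Delta$ on the left} & u<v & \text{true} & \text{false}\\
\bottomrule
\end{array}
\]
For $u=(x,d)$ and $v=(y,e)$, the condition $u\leq v$ means $x\leq y$ if $d=e$, and means $u<v$ otherwise. Hence the description is preserved. The same induction shows that, without $\lex$, the condition $x<y$ occurs only for $d=e$.

Label $(x,d)$ by $(T(x),d)$, and label each element of $U$ by itself. The poset of $C[\Gamma]$ is an induced subposet of $C^\circ[\Gamma]$. The label of an element determines whether it survives the selections and, if so, its final value. Hence $\pw(C[\Gamma])$ is obtained from the label sequences of the linear extensions of $C^\circ[\Gamma]$ by erasing and renaming labels, in a way that does not depend on $\Gamma$.

Choose a linear extension of $C^\circ[\Gamma]$ that gives $L$. For a prefix $K$ and $d\in E$, the \emph{slice} $K_d=\{x\mid(x,d)\in K\}$ is an ideal of $\Gamma$. For each $d$, these slices form a chain as $K$ grows. These are our $k$ chains.

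Given $\phi$, replace each prefix $K$ by
\[
K'=(K\cap U)\cup\bigcup_{d\in E}\phi(K_d)\times\{d\}.
\]
We check that $K'$ is an ideal of $C^\circ[\Gamma']$. For comparisons that involve $U$, or whose condition is ``true'', downward closure depends only on $K\cap U$ and on which slices are empty or full. This information is unchanged. If the condition for $(d,e)$ is $x<y$, then $K_e^-\subseteq K_d$, so
\[
\phi(K_e)^-\subseteq\phi(K_e^-)\subseteq\phi(K_d),
\]
as required. When $d=e$, this case only requires $\phi(K_d)$ to be an ideal. If the condition is $x\leq y$, then $K_e\subseteq K_d$, so the ideal $\phi(K_d)$ contains $\down\phi(K_e)$.

The ideals $K'$ increase with $K$, and each has the same multiset of labels as $K$. They are therefore the prefixes of a linear extension of $C^\circ[\Gamma']$ with the same label sequence. This extension gives $L$.
\end{proof}

To see that (iii) implies (i), fix $Q$ and $D$, and change the interpretation of the occurrences of $R$ from $\Gamma$ to $\Gamma'$ one at a time. Each change takes place in a context, so by Lemma~\ref{lem:transfer} it loses no possible world.

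\subsection{From Queries to Foldings}

A product with a cube lets one possible world visit all ideals at once.

\begin{lemma}\label{lem:cube}
Let $\Lambda,\Lambda'$ be po-relations and let $m=|\Lambda|$. If $\pw(\Lambda\dir\Cube_m)\subseteq\pw(\Lambda'\dir\Cube_m)$, then there is a conservative map from $\Lambda$ to $\Lambda'$ whose images are ideals.
\end{lemma}

\begin{proof}
Comparing the lengths of possible worlds gives $|\Lambda'|=m$. Identify the elements of $\Cube_m$ with the sets $X$ of identifiers of $\Lambda$, ordered by reverse inclusion. Then $K=\{(x,X)\mid x\in\down X\}$ is an ideal of $\Lambda\dir\Cube_m$. Take a linear extension that starts with $K$. Some linear extension of $\Lambda'\dir\Cube_m$ yields the same list, and its prefix $K'$ of length $|K|$ has the same bag as $K$.

For an ideal $I$ of $\Lambda$, set $\Phi(I)=\{y\mid(y,I)\in K'\}$. Since $K'$ is an ideal, each $\Phi(I)$ is an ideal and $\Phi$ is monotone. Since the values of $\Cube_m$ are pairwise distinct, $\Phi(I)$ has the same bag as $\down I=I$.
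\end{proof}

We can now finish the proof of Theorem~\ref{thm:char}, by showing that (ii) implies (iii).

\begin{proof}
Describe an ideal of $\Gamma\lex\two$ by its slices $(I,J)$ at $1$ and $2$. The pairs that occur are the pairs of ideals with $I^-\subseteq J\subseteq I$. The same holds for $\Gamma'$. Lemma~\ref{lem:cube} gives a monotone map $\Phi$ between these pairs that preserves the bag of each component.

The two components of $\Phi(I,I)$ are nested and have the same size. So $\Phi(I,I)=(\phi(I),\phi(I))$ for a conservative map $\phi$. Now apply $\Phi$ to
\[
(I^-,I^-)\subseteq(I,I^-)\subseteq(I,I).
\]
The first component of $\Phi(I,I^-)$ is contained in $\phi(I)$, and its second component contains $\phi(I^-)$. By cardinality, $\Phi(I,I^-)=(\phi(I),\phi(I^-))$. This pair is an ideal of $\Gamma'\lex\two$, so $\phi(I)^-\subseteq\phi(I^-)$.
\end{proof}

\subsection{Foldings Act on Each Value Separately}

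Write $\ID_t$ for the set of identifiers with value $t$. For a conservative map $\phi$,
\begin{equation}\label{eq:sep}
I\cap\ID_t=J\cap\ID_t\quad\text{implies}\quad\phi(I)\cap\ID'_t=\phi(J)\cap\ID'_t.
\end{equation}
Indeed, both sets on the right are contained in $\phi(I\cup J)\cap\ID'_t$ and have the same size as it. Let $\mathcal J_t$ be the set of ideals of the restriction of $\Gamma$ to $\ID_t$. The operation $X\mapsto X^-$ is still taken in the whole po-relation.

\begin{lemma}\label{lem:local}
Let $\Gamma,\Gamma'$ have the same bag. There is a folding from $\Gamma$ to $\Gamma'$ iff there are monotone, cardinality-preserving maps $\phi_t:\mathcal J_t\to2^{\ID'_t}$ such that, for all values $t,u$ and all $X\in\mathcal J_t$,
\begin{equation}\label{eq:local}
\phi_t(X)^-\cap\ID'_u\subseteq\phi_u(X^-\cap\ID_u).
\end{equation}
\end{lemma}

\begin{proof}
Given a folding $\phi$, put $\phi_t(X)=\phi(\down X)\cap\ID'_t$. This map is monotone, and it preserves cardinality because $\down X\cap\ID_t=X$. As $(\down X)^-=X^-$, soundness gives $\phi_t(X)^-\subseteq\phi(X^-)$, and \eqref{eq:local} follows by~\eqref{eq:sep}.

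Conversely, $\phi(I)=\bigcup_t\phi_t(I\cap\ID_t)$ is conservative. It is sound by~\eqref{eq:local}, since $(I\cap\ID_t)^-\subseteq I^-$ for every~$t$.
\end{proof}

\section{General Complexity Results}\label{sec:general}

A folding is a table of exponential size. Our two lower bounds concern the cost of deciding whether one exists, and the cost of exposing its absence by a query. Table~\ref{tab} collects the complexity results of this section and the next.

\begin{table}[t]
\centering
\caption{Complexity of \cont{} and \inter}\label{tab}
\smallskip
\begin{tabular}{lll}
\toprule
Input po-relations & Complexity & \\
\midrule
arbitrary & NEXPTIME-complete & Theorem~\ref{thm:nexp}\\
height two & NEXPTIME-complete & Theorem~\ref{thm:nexp}\\
all values equal & NEXPTIME-complete & Theorem~\ref{thm:nexp}\\
duplicate width $\leq k$, for fixed $k$ & in NP; NP-complete if $k\geq137$ & Theorem~\ref{thm:tract}\\
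duplicate width $\leq2$ & PTIME & Theorem~\ref{thm:tract}\\
\bottomrule
\end{tabular}
\end{table}

\begin{theorem}\label{thm:nexp}
The problems \cont{} and \inter{} are NEXPTIME-complete. Hardness holds under either of the following restrictions:
\begin{enumerate}
\item[(a)] both inputs have height two, i.e., no chain of three identifiers;
\item[(b)] all identifiers of both inputs have the same value.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:size}
For each $n\geq3$ there are po-relations $\Gamma_n,\Gamma'_n$ of size $n^{O(1)}$ that are not interchangeable, but satisfy
\[
\pw(Q(\Gamma_n,D))=\pw(Q(\Gamma'_n,D))
\]
whenever the PosRA query $Q$, with its selections deleted, returns fewer than $2^n$ tuples on $(\Gamma_n,D)$.
\end{theorem}

Membership in NEXPTIME follows from Theorem~\ref{thm:char}: guess the table of a folding (one in each direction for \inter) and check Definition~\ref{def:folding}. The rest of the section proves the lower bounds. We will build inputs on which a folding has to choose one bit for each of exponentially many ideals, subject to prescribed constraints.

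\subsection{Constraint Systems on a Cube}

A \emph{cube system} has a dimension $n\geq3$, a finite set of function symbols, and a list of constraints
\[
\kappa=\big((g_1,v_1),(g_2,v_2),(g_3,v_3)\big),
\]
where $g_1,g_2,g_3$ are distinct symbols and $v_1,v_2,v_3\in\F^n$. An \emph{interpretation} assigns to each symbol a function $\F^n\to\{0,1\}$. The constraint $\kappa$ \emph{holds at} $x\in\F^n$ if exactly one of the three bits $g_l(x+v_l)$ is~$1$. The system is \emph{solvable} if some interpretation makes every constraint hold at every point.

\begin{lemma}\label{lem:system}
Solvability of cube systems is NEXPTIME-hard. Further, for each $n\geq3$ there is an unsolvable system of dimension $n$ and size $n^{O(1)}$, with a constraint $\kappa^*$, such that for every $x_0\in\F^n$ there is an interpretation whose only failure is that of $\kappa^*$ at $x_0$.
\end{lemma}

\begin{proof}
We reduce from the truth of dependency quantified Boolean formulas, which is NEXPTIME-complete~\cite{pra}. The input is a Boolean formula $\theta(x_1,\dots,x_n,y_1,\dots,y_m)$ and sets $S_1,\dots,S_m\subseteq\{1,\dots,n\}$. The question is whether there are functions $y_i:\F^n\to\{0,1\}$, with $y_i$ depending only on the coordinates in $S_i$, such that $\theta(x,y(x))$ holds for all $x$. We may assume $n\geq3$.

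Take symbols $c_1,\dots,c_n,y_1,\dots,y_m$, and let $e_j$ be the $j$-th unit vector. Let $\Theta(x)$ be the conjunction of $\theta(c(x),y(x))$ and of all the conditions
\[
c_i(x+e_i)\neq c_i(x),\qquad c_i(x+e_j)=c_i(x)\ \ (j\neq i),\qquad y_i(x+e_j)=y_i(x)\ \ (j\notin S_i).
\]
The conditions on $c$ hold everywhere iff $c(x)=x+x_0$ for some fixed $x_0$. Translating the functions $y_i$ by $x_0$, we see that the input is true iff some interpretation satisfies $\Theta$ everywhere.

We now express $\Theta$ by constraints. Write $\One(p,q,r)$ for ``exactly one of $p,q,r$ is $1$''. All new symbols are evaluated at $x$. The constraints $\One(u,o,o')$, $\One(u,o,o'')$, and $\One(u,o',o'')$ force $u=1$ and $o=o'=o''=0$. The constraint $\One(p,\bar p,o)$ makes a new symbol $\bar p$ the negation of $p$. The constraints
\[
\One(p,w_{00},w_{01}),\quad\One(\bar p,w_{10},w_{11}),\quad\One(q,w_{00},w_{10}),\quad\One(\bar q,w_{01},w_{11})
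\]
hold iff each new symbol $w_{ij}$ is the truth value of $(p,q)=(i,j)$, so they compute conjunctions. We compute $\Theta$ gate by gate into a symbol $f$, and add the constraint $\kappa^*=\One(f,o,o')$. Each constraint has three distinct symbols. Every interpretation of the $c_i$ and $y_i$ extends uniquely to one in which all constraints other than $\kappa^*$ hold everywhere, and then $\kappa^*$ holds at $x$ iff $\Theta(x)$ does. This proves hardness.

For the second claim, take $m=0$ and $\theta=x_1\vee\dots\vee x_n$. The system is unsolvable, and with $c(x)=x+x_0$ the condition $\Theta$ fails only at $x_0$.
\end{proof}

\subsection{Encoding a System in Height Two}\label{sec:encoding}

Fix a cube system of dimension $n$, and put
\[
r=2n+1,\qquad m=5n+3,\qquad s=\tbinom n2.
\]
We build $\Gamma$ and $\Gamma'$ on the same identifiers. These are divided into \emph{classes}: a class $A_g$ for each symbol and a class $B_\kappa$ for each constraint. Two identifiers have the same value iff they are in the same class. Each class is an antichain. We nevertheless fix a listing of each class $C$, and write $C[k]$ for its first $k$ members.

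\paragraph{Symbol classes.}
The class $A_g$ has $m$ members, listed as follows:
\begin{itemize}
\item $2n$ \emph{padding} identifiers;
\item two identifiers $a_0,a_1$;
\item $2n$ \emph{literals} $\ell_{i,\epsilon}$, for $1\leq i\leq n$ and $\epsilon\in\F$;
\item a set $W$ of $n+1$ \emph{keys}.
\end{itemize}
Its \emph{questions} and \emph{answers} are, respectively, the following sets of size $r$:
\[
X_g(x)=W\cup\{\ell_{i,x_i}\mid1\leq i\leq n\}\quad(x\in\F^n),\qquad
P_g(\epsilon)=A_g[2n]\cup\{a_\epsilon\}\quad(\epsilon\in\{0,1\}).
\]
The intention is that a folding sends the question $X_g(x)$ to the answer $P_g(g(x))$.

\paragraph{Constraint classes.}
Let $\kappa=((g_l,v_l))_{l=1,2,3}$. We list the members of $B_\kappa$, together with their predecessors in each of the three classes $A_{g_l}$:
\begin{itemize}
\item $s-1$ \emph{padding} identifiers, each above $A_{g_l}[n+1]$;
\item three \emph{selectors} $b_1,b_2,b_3$, where $b_j$ is above $P_{g_l}(1)$ if $l=j$, and above $P_{g_l}(0)$ otherwise;
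\item for $k=r+1,\dots,m-1$ in turn, $4s$ \emph{fillers of level $k$}, each above $A_{g_l}[k]$;
\item $4s$ \emph{probes} $(i,\epsilon,j,\delta)$, for $1\leq i<j\leq n$ and $\epsilon,\delta\in\F$, each above the keys of $A_{g_l}$ and its two literals $\ell_{i,\,\epsilon+(v_l)_i}$ and $\ell_{j,\,\delta+(v_l)_j}$.
\end{itemize}
These are all the comparabilities of $\Gamma$. To obtain $\Gamma'$, put each probe of $B_\kappa$ above the whole of $A_{g_1}\cup A_{g_2}\cup A_{g_3}$. The construction takes polynomial time, and both orders have height two. As $\Gamma'$ only adds comparabilities, we have $\Gamma'\sqsubseteq\Gamma$.

For $Y\subseteq B_\kappa$, let $N_l(Y)$ and $N'_l(Y)$ denote $Y^-\cap A_{g_l}$, computed in $\Gamma$ and in $\Gamma'$ respectively. The \emph{questions} of $B_\kappa$ are the sets
\[
Y_\kappa(x)=\{(i,x_i,j,x_j)\mid i<j\}\qquad(x\in\F^n).
\]
They have size $s$, and $N_l(Y_\kappa(x))=X_{g_l}(x+v_l)$. The union of two distinct questions has at least $s+n-1\geq s+2$ members.

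We will consider cardinality-preserving maps $\alpha_g:2^{A_g}\to2^{A_g}$ and $\beta_\kappa:2^{B_\kappa}\to2^{B_\kappa}$, and the inclusions
\begin{equation}\label{eq:star}
N'_l(\beta_\kappa(Y))\subseteq\alpha_{g_l}(N_l(Y))\qquad(l=1,2,3).
\end{equation}
These are the nontrivial instances of~\eqref{eq:local} for $\Gamma$ and $\Gamma'$. We first read a solution from such maps.

\begin{lemma}\label{lem:decode}
If cardinality-preserving maps $\alpha_g,\beta_\kappa$ satisfy~\eqref{eq:star} for all $\kappa$ and $Y$, then the system is solvable.
\end{lemma}

\begin{proof}
Set $g(x)=1$ iff $\alpha_g(X_g(x))=P_g(1)$. Fix $\kappa$ and $x$, and let $Y'=\beta_\kappa(Y_\kappa(x))$. By~\eqref{eq:star}, each $N'_l(Y')$ is contained in the set $\alpha_{g_l}(X_{g_l}(x+v_l))$, which has size $r$. In $\Gamma'$, fillers and probes have more than $r$ predecessors in $A_{g_l}$, so $Y'$ contains none of them. As $|Y'|=s$ and there are only $s-1$ padding identifiers, $Y'$ contains a selector $b_j$. It has exactly $r$ predecessors in $A_{g_l}$. Hence $\alpha_{g_l}(X_{g_l}(x+v_l))$ is $P_{g_l}(1)$ for $l=j$, and $P_{g_l}(0)$ for $l\neq j$. Thus $\kappa$ holds at $x$.
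\end{proof}

For the converse, we will send almost every set to the initial segment of the same size. The following counting lemma shows that this is possible, and identifies the exceptions.

\begin{lemma}\label{lem:count}
Let $Y\subseteq B_\kappa$, let $l\in\{1,2,3\}$, and let $k=|N_l(Y)|$.
\begin{enumerate}
\item[(a)] If $|Y|\geq s$ and $k\leq r$, then either $Y$ is a question, or $Y\subseteq B_\kappa[s+2]$ and $N_l(Y)$ is an answer.
\item[(b)] If $k>r$, then $N'_l(B_\kappa[|Y|])\subseteq A_{g_l}[k]$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) As $k\leq r$, the set $Y$ has no filler. Padding identifiers and selectors are above $A_{g_l}[n+1]$, and probes are above $W$. These two sets are disjoint and have $2n+2>r$ members in total. So either $Y$ has no probe, or it has only probes.

In the first case, $Y\subseteq B_\kappa[s+2]$ and $Y$ contains a selector. Thus $N_l(Y)$ contains an answer, and equals it by cardinality. In the second case, $N_l(Y)$ contains at most $n$ literals. Distinct probes use distinct pairs of literals, and each pair concerns two different coordinates. Since $|Y|\geq\binom n2$, there are exactly $n$ literals, one for each coordinate, and $Y$ uses all their pairs. So $Y$ is a question.

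(b) The claim is trivial for $k=m$, so assume $r<k<m$. The padding identifiers, selectors, and fillers of level at most $k$ form an initial segment of $B_\kappa$, of size
\[
M=s+2+4s(k-r).
\]
In $\Gamma'$, all predecessors of this segment in $A_{g_l}$ lie in $A_{g_l}[k]$. It thus suffices to show $|Y|\leq M$. The set $Y$ has no filler of level greater than $k$. If it has one of level $k$, then $N_l(Y)=A_{g_l}[k]$. This set misses the last key, so $Y$ has no probe and $|Y|\leq M$. Otherwise, $Y$ misses the $4s$ fillers of level $k$ and has at most $4s$ probes, so again $|Y|\leq M$.
\end{proof}

Given an interpretation, call the question $Y_\kappa(x)$ \emph{bad} if $\kappa$ fails at $x$.

\begin{lemma}\label{lem:encode}
For every interpretation, there are monotone, cardinality-preserving maps $\alpha_g,\beta_\kappa$ that satisfy~\eqref{eq:star} whenever $Y$ is not a bad question.
\end{lemma}

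\begin{proof}
For $X\subseteq A_g$, define
\[
\alpha_g(X)=\begin{cases}
P_g(g(x))&\text{if }X=X_g(x),\\
X&\text{if $X$ is an answer},\\
A_g[|X|]&\text{otherwise.}
\end{cases}
\]
This map is monotone because both answers lie between $A_g[r-1]$ and $A_g[r+1]$.

To define $\beta_\kappa$, give each set $Y\subseteq B_\kappa$ of size $s$ a \emph{color} in $\{1,2,3\}$. If $Y=Y_\kappa(x)$ is a question that is not bad, its color is the unique $j$ with $g_j(x+v_j)=1$. If $Y$ contains a selector, its color is the least $j$ with $b_j\in Y$. All other sets of size $s$ have color~$1$.

If $|Y|=s+1$, then the subsets of $Y$ of size $s$ have at most two colors:
\begin{itemize}
\item If $Y$ has no selector, they all have color $1$, apart from at most one question.
\item If $Y$ has exactly one selector $b_j$, they all have color $j$, except possibly $Y\setminus\{b_j\}$.
\item If $Y$ has at least two selectors, the colors are exactly the two least indices of its selectors.
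\end{itemize}
For $|Y|=s$, let $\beta_\kappa(Y)$ consist of $B_\kappa[s-1]$ and the selector indexed by the color of $Y$. For $|Y|=s+1$, let it consist of $B_\kappa[s-1]$ and two selectors whose indices include the colors of all subsets of $Y$ of size $s$. For all other sizes, put $\beta_\kappa(Y)=B_\kappa[|Y|]$. This map preserves cardinality, and adding one element to $Y$ enlarges its image, so it is monotone. We also have
\begin{equation}\label{eq:selectors}
\beta_\kappa(Y)\subseteq B_\kappa[s-1]\cup Y\qquad\text{if }Y\subseteq B_\kappa[s+2],
\end{equation}
because such a set of size $s$, $s+1$, or $s+2$ has at least one, two, or three selectors, respectively.

We now check~\eqref{eq:star}, which is trivial for $Y=\emptyset$. Fix $l$ and put $k=|N_l(Y)|$.
\begin{itemize}
\item Suppose $0<|Y|<s$. The left side is $A_{g_l}[n+1]$. Every member of $B_\kappa$ has at least $n+1$ predecessors in $A_{g_l}$, so $k\geq n+1$ and the right side contains $A_{g_l}[n+1]$.
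\item Suppose $|Y|\geq s$ and $k>r$. The right side is $A_{g_l}[k]$. If $|Y|\leq s+1$, the left side is contained in $A_{g_l}[r+1]$. Otherwise, Lemma~\ref{lem:count}(b) applies.
\item Suppose $|Y|\geq s$ and $k\leq r$, and apply Lemma~\ref{lem:count}(a). If $Y=Y_\kappa(x)$ is a question that is not bad, both sides equal $P_{g_l}(g_l(x+v_l))$. If $Y\subseteq B_\kappa[s+2]$ and $N_l(Y)$ is an answer, the right side is $N_l(Y)$. By~\eqref{eq:selectors}, the left side is contained in $A_{g_l}[n+1]\cup N_l(Y)=N_l(Y)$.\qedhere
\end{itemize}
\end{proof}

The maps of Lemma~\ref{lem:encode} combine into a conservative map from $\Gamma$ to $\Gamma'$:
\begin{equation}\label{eq:phi}
\phi(I)=\bigcup_g\alpha_g(I\cap A_g)\ \cup\ \bigcup_\kappa\beta_\kappa(I\cap B_\kappa).
\end{equation}
Since $N_l(I\cap B_\kappa)\subseteq I^-$ and the maps $\alpha_g$ are monotone, $\phi$ is sound at every ideal $I$ for which no $I\cap B_\kappa$ is a bad question.

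We can now prove Theorem~\ref{thm:nexp}(a).

\begin{proof}
If the system is solvable, then~\eqref{eq:phi}, built from a solution, is a folding. If there is a folding, then the system is solvable by Lemmas~\ref{lem:local} and~\ref{lem:decode}. By Theorem~\ref{thm:char}, solvability is thus equivalent to $\Gamma\sqsubseteq\Gamma'$. It is also equivalent to interchangeability, since $\Gamma'\sqsubseteq\Gamma$ always holds. We conclude by Lemma~\ref{lem:system}.
\end{proof}

\subsection{Using a Single Value}

We next prove Theorem~\ref{thm:nexp}(b). We erase the values that separate the classes, and attach the classes to a chain so that foldings must still respect them.

\begin{proof}
Number the classes $C_1,\dots,C_q$, with the $h$ symbol classes first. Let $\pi$ be the permutation that reverses each of the intervals $\{1,\dots,h\}$ and $\{h+1,\dots,q\}$. Add to both $\Gamma$ and $\Gamma'$ a chain $z_1<\dots<z_{4q+1}$. For $x\in C_i$, declare
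\[
z_j<x\ \text{ iff }\ j\leq2i,\qquad\qquad x<z_j\ \text{ iff }\ j\geq2q+1+2\pi(i).
\]
The resulting relations are transitive. Indeed, a symbol class precedes a constraint class both in the numbering and under $\pi$, and no $z_j$ lies between two members of classes. Give all identifiers the same value, and call the results $\widehat\Gamma$ and $\widehat\Gamma'$. Again $\widehat\Gamma'\sqsubseteq\widehat\Gamma$, so it suffices to show that the system is solvable iff there is a folding from $\widehat\Gamma$ to $\widehat\Gamma'$.

For the forward direction, extend the map~\eqref{eq:phi} by the identity on the new chain. Let $y\in\phi(I)$ and $y'<y$ in $\widehat\Gamma'$; we need $y'\in\phi(I^-)$. This is already known if both lie in classes, and clear if both lie on the chain. If only $y$ lies in a class, then $I$ meets that class, so $y'\in I^-$. If only $y'$ lies in a class, then $y\in I$, so $I^-$ contains that whole class. In both cases $y'\in\phi(I^-)$.

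For the backward direction, let $\phi$ be a folding. The \emph{height} and \emph{depth} of an identifier are the largest sizes of a chain that ends, respectively starts, with it. In both posets they are as follows:
\[
\begin{array}{lcc}
\toprule
&\text{height}&\text{depth}\\
\midrule
z_j&j&4q+2-j\\
x\in C_i&2i+1&2q+2-2\pi(i)\\
\bottomrule
\end{array}
\]
Let $H_j$ be the set of identifiers of height at most $j$, and $V_j$ the set of those of depth greater than $j$. We claim that $\phi$ fixes these ideals. It fixes the empty set $H_0$ and the full set $V_0$. If it fixes $H_j$, then
\[
\phi(H_{j+1})^-\subseteq\phi(H_{j+1}^-)\subseteq\phi(H_j)=H_j,
\]
so $\phi(H_{j+1})\subseteq H_{j+1}$. If it fixes $V_j$, then $V_{j+1}=\phi(V_j)^-\subseteq\phi(V_{j+1})$, because $V_j^-=V_{j+1}$ in both posets. In each case, equality follows by cardinality. By monotonicity and cardinality, unions and intersections of fixed ideals are also fixed.

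In particular, $\phi$ fixes $Z=V_{2q}=\{z_1,\dots,z_{2q+1}\}$, and for each $i$ it fixes
\[
Z\cup\big(H_{2i+1}\cap V_{2q+1-2\pi(i)}\big)=Z\cup\bigcup\{C_{i'}\mid i'\leq i\text{ and }\pi(i')\leq\pi(i)\}.
\]
Put $A=\bigcup_gA_g$. The displayed set is $Z\cup A_g$ when $C_i=A_g$, and $Z\cup A\cup B_\kappa$ when $C_i=B_\kappa$. The union $Z\cup A$ is fixed as well. Therefore
\[
\alpha_g(X)=\phi(Z\cup X)\setminus Z,\qquad\beta_\kappa(Y)=\phi(Z\cup A\cup Y)\setminus(Z\cup A)
\]
define cardinality-preserving maps on the subsets of $A_g$ and of $B_\kappa$.

Fix $Y\subseteq B_\kappa$ and let $K=Z\cup N_1(Y)\cup N_2(Y)\cup N_3(Y)$. The set $\phi(K)$ contains $Z\cup\bigcup_l\alpha_{g_l}(N_l(Y))$, and equals it by cardinality, as the three symbols are distinct. Since $(Z\cup A\cup Y)^-\subseteq K$ in $\widehat\Gamma$, soundness gives $\beta_\kappa(Y)^-\subseteq\phi(K)$ in $\widehat\Gamma'$. This implies~\eqref{eq:star}, so the system is solvable by Lemma~\ref{lem:decode}.
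\end{proof}

\subsection{The Size of Separating Queries}\label{sec:size}

Last, we prove Theorem~\ref{thm:size}. A context with few copies leaves some question unasked, and we hide the failure there.

\begin{proof}
Apply the construction of Section~\ref{sec:encoding} to the unsolvable system of Lemma~\ref{lem:system}, obtaining $\Gamma_n$ and $\Gamma'_n$. Then $\Gamma'_n\sqsubseteq\Gamma_n$ and $\Gamma_n\not\sqsubseteq\Gamma'_n$.

Let $C$ be a context with fewer than $2^n$ copies, let $L\in\pw(C[\Gamma_n])$, and take the chains given by Lemma~\ref{lem:transfer}. Along one chain the sets $I\cap B_{\kappa^*}$ are nested, so at most one question occurs among them. Hence some question $Y_{\kappa^*}(x_0)$ occurs on no chain. Take an interpretation for which this is the only bad question. The map~\eqref{eq:phi} is then sound on all the chains, so $L\in\pw(C[\Gamma'_n])$.

For $Q$ and $D$ as in the statement, change the occurrences of $R$ from $\Gamma_n$ to $\Gamma'_n$ one at a time. Without selections, the size of the result depends only on the sizes of the inputs, and it bounds the number of copies of each context that arises. So no step loses a possible world.
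\end{proof}

\section{Tractable Cases}\label{sec:tractable}

The reduction uses large antichains of equal tuples. Define the \emph{duplicate width} of a po-relation as the largest size of an antichain whose members all have the same value. It is at most the width used in~\cite{abds}, and at most the largest multiplicity of a value.

\begin{theorem}\label{thm:tract}
Fix $k$, and restrict both inputs to have duplicate width at most $k$. Then \cont{} and \inter{} are in NP. They are in PTIME if $k\leq2$, and NP-complete if $k\geq137$.
\end{theorem}

\begin{proof}
For the upper bounds it suffices to consider \cont. Reject if the bags differ. A member of $\mathcal J_t$ is determined by its at most $k$ maximal elements, so we can list $\mathcal J_t$ in polynomial time. The maps of Lemma~\ref{lem:local} are thus a polynomial certificate, which can be checked in polynomial time.

For $k\leq2$ we reduce to 2-SAT. Use one variable for each statement $y\in\phi_t(X)$, where $X\in\mathcal J_t$ and $y\in\ID'_t$. Monotonicity and~\eqref{eq:local} are conjunctions of implications between variables. They force $\phi_t(X)$ to be downward closed within $\ID'_t$. It remains to express that its size is $p=|X|$.

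By Dilworth's theorem, we can partition $\ID'_t$ in polynomial time into two possibly empty chains $y_1<y_2<\cdots$ and $z_1<z_2<\cdots$~\cite{dilworth,fulkerson}. Treat elements beyond the end of a chain as absent. A union of initial segments of the two chains has size $p$ iff $y_{p+1}$ and $z_{p+1}$ are absent and, for each $1\leq i\leq p$, exactly one of $y_i$ and $z_{p+1-i}$ is present. These conditions are clauses with at most two literals.

For hardness, use 1-in-3-SAT with three distinct unnegated variables per clause. This problem is NP-complete~\cite{schaefer}, as the gates in the proof of Lemma~\ref{lem:system} also show. Regard an instance as a cube system with $n=3$ and all $v_l=0$, which is solvable iff the instance is satisfiable. In Section~\ref{sec:encoding} we then have $r=7$, $m=18$, and $s=3$. Symbol classes have $18$ members, and constraint classes have $2+3+10\cdot12+12=137$.
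\end{proof}

\section{Extensions}\label{sec:ext}

We now examine how interchangeability depends on the query language.

\subsection{Accumulation, Group-By, and Duplicate Elimination}

In~\cite{abds}, accumulation, with or without group-by, is an outermost operator that applies a function to every possible world. Duplicate elimination may occur anywhere in a query. It applies a partial function to every possible world. The set of results is either empty, in which case the whole query has no answers, or it is the set of possible worlds of a po-relation without duplicates, which is then the output of the operator.

\begin{proposition}
If $\Gamma\sqsubseteq\Gamma'$, then every possible answer on $(\Gamma,D)$ to a query with these additional operators is a possible answer on $(\Gamma',D)$. Hence they do not change the notion of interchangeability.
\end{proposition}

\begin{proof}
The relation $\sqsubseteq$ is transitive, and PosRA operators preserve it in each argument because queries compose. Suppose that $\Lambda\sqsubseteq\Lambda'$ and that duplicate elimination succeeds on $\Lambda$, with result $\Delta$. It then succeeds on $\Lambda'$, with a result $\Delta'$ such that $\pw(\Delta)\subseteq\pw(\Delta')$. Identify the identifiers of $\Delta$ and $\Delta'$ with their values. A partial order is the intersection of its linear extensions, so $\Delta$ has every comparability of $\Delta'$. The identity is then a folding, and $\Delta\sqsubseteq\Delta'$. The claim follows by induction on the query. A final accumulation applies the same function to two nested sets of possible worlds.
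\end{proof}

\subsection{Disallowing the Lexicographic Product}

Define $\sqsubseteq_{\mathtt{DIR}}$ like $\sqsubseteq$, using only queries without $\lex$. Call a conservative map a \emph{weak folding} if its images are ideals.

\begin{theorem}
We have $\Gamma\sqsubseteq_{\mathtt{DIR}}\Gamma'$ iff there is a weak folding from $\Gamma$ to $\Gamma'$. This relation and the equivalence that it induces are NEXPTIME-complete to decide, even on inputs of height two.
\end{theorem}

\begin{proof}
Necessity is Lemma~\ref{lem:cube}. Sufficiency follows from the last sentence of Lemma~\ref{lem:transfer}, changing one occurrence of $R$ at a time. This also gives membership in NEXPTIME.

In the instances of Section~\ref{sec:encoding}, identifiers with equal values are incomparable. For hardness it suffices to show that, in this case, every weak folding $\phi$ is a folding. Let $y\in\phi(I)$ have value $t$, and let $y'<y$ have value $u\neq t$. Put $X=I\cap\ID_t$. By~\eqref{eq:sep}, the ideal $\phi(\down X)$ contains $y$, and hence $y'$. The sets $\down X$ and $X^-$ have the same identifiers of value $u$. By~\eqref{eq:sep} again, $y'\in\phi(X^-)\subseteq\phi(I^-)$.
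\end{proof}

The two po-relations of Example~\ref{ex:two} have weak foldings in both directions, so this equivalence is strictly coarser than interchangeability.

\section{Comparison With Related Work}\label{sec:related}

\paragraph{Order-incomplete data.}
The model and algebra are due to~\cite{abds}; Grumbach and Milo~\cite{gm} gave an earlier algebra for partially ordered multisets. The possibility and certainty problems of~\cite{abds}, and the constrained topological sorting problem of Amarilli and Paperman~\cite{ap}, concern a fixed query or language on one input. We compare two inputs under all queries.

\paragraph{Representation systems and query containment.}
For the tables of Imieli\'nski and Lipski~\cite{il}, a query acts on each possible world separately. Tables with the same possible worlds are then automatically interchangeable. This fails for po-relations because their products are defined on the orders themselves. Theorem~\ref{thm:char} follows the pattern of the homomorphism theorem of Chandra and Merlin~\cite{cm}, in which one canonical test produces a map that handles all other tests.

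\paragraph{Pomset languages.}
Po-relations are the \emph{pomsets} of concurrency theory~\cite{pratt,gischer}, where the direct product is Pratt's \emph{orthocurrence}. Feigenbaum, Kahn, and Lund~\cite{fkl} showed that deciding $\pw(\Gamma)\subseteq\pw(\Gamma')$ is $\Pi_2^p$-complete. Theorem~\ref{thm:nexp} gives the complexity of requiring this inclusion in every PosRA context.

\paragraph{Action refinement and teams of observers.}
The closest semantic results concern what can be observed by refining the events of a pomset. The query $R\lex[{\leq}n]$ splits each event into $n$ phases. On concurrent systems, the resulting equivalences become finer as $n$ grows~\cite{gv}, and Vogler~\cite{vogler} characterized their limit. Plotkin and Pratt~\cite{pp} studied teams of observers. They showed that unboundedly many observers can recover a pomset when events may be refined in varying ways, but not when events merely have duration. The copies in Lemma~\ref{lem:transfer} play a similar role to their observers. In our setting the direct product also imposes order constraints between copies, which is the source of the monotonicity of foldings.

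\paragraph{Maps between cubes.}
Monotone, cardinality-preserving maps of a Boolean cube, such as our $\alpha_g$ and $\beta_\kappa$, appear in directed topology as Gaucher's \emph{cotransverse maps}~\cite{gaucher}, with $(\max,\min)$ as a basic example. Our use of them to encode answers to exponentially many questions is modeled on the games of incomplete information behind~\cite{pra}.

\section{Conclusion}

PosRA queries observe a po-relation exactly up to mutual folding. This makes interchangeability decidable, but NEXPTIME-complete, even for unlabeled posets. By the nondeterministic time hierarchy theorem, it therefore has no general system of polynomial-size certificates checkable in polynomial time. Bounding the duplicate width provides such certificates.

We have not tried to optimize the constant in Theorem~\ref{thm:tract}, and we do not know the complexity for duplicate width three. We also leave open the complexity for the fragment without the direct product. Finally, one can ask the same question about queries: is it decidable whether two PosRA queries return interchangeable results on every database?

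\end{document}
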